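# Tight Approximation Bounds for Farthest First Search in Self-Representation Based Exemplar Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farthest first search (FFS) selects $k$ exemplars from a dataset in $\mathbb R^D$ by repeatedly adding the point whose sparse representation is most expensive. It is modeled on farthest first traversal, which has the best possible approximation ratio for $k$-centers. This paper asks whether FFS inherits that optimality. We show that for polynomial budgets $k\ge 3D$ its worst-case ratio is $D^{1/2+\Theta(D/k)}$, up to constant factors. We also show that it is NP-hard to distinguish datasets whose optimal cost is bounded by an absolute constant from those whose optimal cost is $\Omega(\sqrt D)$. Hence, unless P = NP, FFS is within a constant factor of the best polynomial-time guarantee exactly when $k=\Omega(D\log D)$. For data near a union of subspaces, the ambient dimension in the upper bound is replaced by the subspace dimension, with no assumption on class sizes or on the relative position of the subspaces.

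## 1 Introduction

Summarizing a large unlabeled dataset by a few of its own points is a basic step in clustering and annotation. When the data concentrate around centers, the standard model is $k$-centers, and its approximability is settled. Farthest first traversal is a 2-approximation [2], and no polynomial-time algorithm does better in general metrics unless P = NP [3].

For data near a union of subspaces, You, Li, Robinson and Vidal [1] replace the distance to the nearest center by the cost of a sparse representation in terms of the exemplars. They minimize the largest such cost by FFS, the corresponding greedy rule. They prove that on independent subspaces FFS selects a spanning set for each subspace. They give no bound on the cost it attains, and they state that the model is NP-hard without giving a reduction.

*In this paper, we ask how far FFS can be from the optimum, and whether any efficient algorithm can guarantee more.*

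### 1.1 Paper contributions

- **A guarantee for FFS.** A subspace of dimension $d$ receives $O(\varepsilon^{-2}d\log d)$ exemplars before the cost falls to $(1+\varepsilon)\sqrt d$. This holds for every value of the regularization parameter $\lambda$, and extends to noisy data (Theorems 1 and 2).
- **A matching example.** For polynomial budgets $k\ge3D$, there are datasets with optimum at most 3 on which FFS has cost $D^{1/2+\Omega(D/k)}$. The logarithm in the guarantee is therefore necessary (Theorem 3).
- **Tight hardness.** For every polynomial budget $k\ge D$, it is NP-hard to approximate the optimum within $c\sqrt D$. For $k=D$, it is NP-hard within $D^{1-\varepsilon}$ (Theorem 4). For subspaces of any large fixed dimension $d$, it is NP-hard within $c\sqrt d$ (Corollary 1).

### 1.2 Related work

**Spanning subsets.** A barycentric spanner [6] gives $D$ exemplars of cost $O(D)$. Bhaskara, Mahabadi and Vakilian [4] obtain $3D$ exemplars of cost $2\sqrt D$ by local search. They also use nearly orthogonal vectors to show that the optimum itself can be nearly this large. That observation does not limit approximation algorithms, which might still do well whenever the optimum is small. For superpolynomial budgets, the optimum is always $o(\sqrt D)$ by a theorem of Barvinok [7].

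**Greedy algorithms.** The closest analysis is that of Indyk, Mahabadi, Oveis Gharan and Rezaei [5]. Their greedy construction of spectral spanners has FFS with $\lambda=\infty$ as a special case. Their bound implies cost $O(\sqrt D\log D)$ after $O(D\log D)$ steps, and they note that a different algorithm, based on the John ellipsoid, avoids the logarithm in the cost. Lemma 3 below removes that logarithm for the greedy algorithm itself, and Theorem 3 shows that the logarithm in the number of steps cannot be removed. The determinant update in Lemma 3 is the one in Khachiyan's rounding algorithm [8]. Related potentials appear in streaming algorithms [9].

**Hardness of subset selection.** Inapproximability is known for maximum volume [10] and for several condition number criteria [11]. Bansal and Xu [12] prove very strong hardness for A- and E-optimal design under *partition* constraints, by encoding an instance in the inverse of a triangular matrix. Our reduction also uses a triangular system, together with the bilinear form over a cube that Poljak and Rohn [13] used for interval matrices. The additional difficulty here is that only the *number* of exemplars is constrained. We overcome it with a simplex construction that forces the choices within groups, at the price of allowing their averages.

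## 2 The Self-Representation Cost

Let $\mathcal X\subseteq\mathbb R^D$ be a finite set of unit vectors. In computational statements, the points are given as rational vectors to be normalized. Unmarked norms are Euclidean.

### 2.1 The model and the algorithm

**Definition 1** ([1]). For $\mathcal X_0\subseteq\mathcal X$ and $\lambda\in(1,\infty)$, let

$$
f_\lambda(x,\mathcal X_0)=\min_{c}\ \|c\|_1+\frac\lambda2\Big\|x-\sum_{x_i\in\mathcal X_0}c_ix_i\Big\|^2,
\qquad
F_\lambda(\mathcal X_0)=\max_{x\in\mathcal X}f_\lambda(x,\mathcal X_0).
$$

For $\lambda=\infty$ the residual must vanish, and the cost is $\infty$ if this is impossible. The optimum is $F_\lambda^*(k)=\min_{|\mathcal X_0|\le k}F_\lambda(\mathcal X_0)$.

FFS starts from a single point $\mathcal X_0^{(1)}$. Step $i$ adds a maximizer of $f_\lambda(\cdot,\mathcal X_0^{(i)})$ to form $\mathcal X_0^{(i+1)}$. We call $F_\lambda(\mathcal X_0^{(i)})$ the *cost of step $i$*. Our upper bounds hold for every starting point and every way of breaking ties.

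The cost $f_\lambda$ does not increase when exemplars are added, and on $\mathcal X$ it satisfies $\frac12<f_\lambda\le f_\infty$ [1, Lemmas 1 and 2]. If $\mathcal X$ splits into mutually orthogonal parts, the cost of a point depends only on the exemplars in its own part.

### 2.2 Certificates of high cost

**Lemma 1.** *With the convention $1/\infty=0$,*

$$
f_\lambda(x,\mathcal X_0)=\sup\Big\{\langle y,x\rangle-\frac{\|y\|^2}{2\lambda}\ :\ |\langle y,x_i\rangle|\le1\ \text{ for all }x_i\in\mathcal X_0\Big\},\tag{1}
$$

*and the supremum is attained when it is finite. Every feasible $y\neq0$ satisfies*

$$
f_\lambda(x,\mathcal X_0)\ge\frac12\min\Big\{|\langle y,x\rangle|,\ \frac{\lambda\langle y,x\rangle^2}{\|y\|^2}\Big\}.\tag{2}
$$

*Proof.* Equation (1) is the standard dual of the lasso, or linear programming duality when $\lambda=\infty$. For (2), assume $\langle y,x\rangle>0$ and substitute $ty$ in (1), where $t=\min\{1,\lambda\langle y,x\rangle/\|y\|^2\}$. ∎

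The next lemma supplies points that every good solution must contain.

**Lemma 2.** *Let $a\ge1$ be an integer and let $n>4a^2$ be a power of two. There is an explicit set of $n^{a+1}$ unit vectors in $\mathbb R^n$ in which each vector has cost at least $\frac12\min\{\sqrt n/(2a),\lambda\}$ with respect to all the others.*

*Proof.* For each polynomial $P(z)=\sum_{i=0}^a c_iz^{2i+1}$ over $\mathbb F_n$, take the vector with entries $n^{-1/2}(-1)^{\operatorname{Tr}P(z)}$, $z\in\mathbb F_n$. Weil's bound [14, Theorem 5.38] states that $|\sum_z(-1)^{\operatorname{Tr}P(z)}|\le(\deg P-1)\sqrt n$ when $\deg P$ is odd. Distinct vectors therefore have inner product at most $2a/\sqrt n$ in absolute value. Apply (2) with $y=\sqrt n\,x/(2a)$. ∎

## 3 Analysis of Farthest First Search

In Section 3.1 we bound the length of a sequence of points, each of which is far outside the symmetric convex hull of its predecessors. Section 3.2 applies this bound to FFS, and Section 3.3 shows that the result is tight.

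### 3.1 A geometric lemma

Let $\psi(u)=\ln u-1+1/u$. This function is positive and increasing for $u>1$.

**Lemma 3.** *Let $\Lambda\ge\tau>\sqrt d$. Suppose that $v_1,\dots,v_T$ and $\phi_1,\dots,\phi_T$ in $\mathbb R^d$ satisfy*

$$
\langle\phi_j,v_j\rangle\ge\tau,\qquad
|\langle\phi_j,v_i\rangle|\le1\ \text{ for } i<j,\qquad
|\langle\phi_j,v_i\rangle|\le\Lambda\ \text{ for all } i,j.
$$

*Then $T\le 2d\ln\Lambda/\psi(\tau^2/d)$.*

*Proof.* The bound increases with $d$, so we may assume that the $v_i$ span $\mathbb R^d$. Let $P^*$ maximize the determinant over $\mathcal P=\operatorname{conv}\{v_iv_i^\top\}$. Put $u=\tau^2/d$ and $\theta=(u-1)/(\tau^2-1)\in(0,1]$. Define the positive definite matrices

$$
P_0=\Lambda^{-2}P^*,\qquad P_j=(1-\theta)P_{j-1}+\theta v_jv_j^\top .
$$

The matrix $P_{j-1}$ is a convex combination of the matrices $\Lambda^{-2}v_iv_i^\top$, for all $i$, and $v_iv_i^\top$, for $i<j$. Hence $\phi_j^\top P_{j-1}\phi_j\le1$, and the Cauchy–Schwarz inequality gives $v_j^\top P_{j-1}^{-1}v_j\ge\tau^2$. By the matrix determinant lemma,

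$$
\frac{\det P_j}{\det P_{j-1}}\ge(1-\theta)^{d-1}(1-\theta+\theta\tau^2)
=u\Big(1+\frac{1-1/u}{d-1}\Big)^{-(d-1)}\ge e^{\psi(u)}.
$$

For $d=1$, the factors with exponent $\pm(d-1)$ are read as 1.

Finally, $P_T$ is dominated in the semidefinite order by a member of $\mathcal P$. Thus $e^{T\psi(u)}\det P_0\le\det P_T\le\det P^*=\Lambda^{2d}\det P_0$. ∎

### 3.2 Exemplars from a union of subspaces

We allow the data to lie at distance up to $\sigma$ from the subspaces. Define

$$
\tau_\sigma=\tau+\tfrac\lambda2\,\sigma^2(\tau+1)^2 .
$$

When $\lambda=\infty$, we require $\sigma=0$ and set $\tau_\sigma=\tau$.

**Theorem 1.** *Let $\mathcal S$ be any subspace of dimension $d$, and let $\tau>\sqrt d$. The number of steps of FFS that have finite cost at least $\tau_\sigma$ and select a point within distance $\sigma$ of $\mathcal S$ is at most*

$$
\frac{2d\ln(\tau+2)}{\psi(\tau^2/d)}.
$$

*Proof.* Consider such a step. Let $x$ be the selected point and $F$ its cost, and let $y$ attain (1). Put $A=\langle y,x\rangle=F+\|y\|^2/(2\lambda)$.

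Both $y$ and $-y$ are feasible in (1) for every other data point $x'$. Since $x$ has the largest cost,

$$
|\langle y,x'\rangle|\le f_\lambda(x',\mathcal X_0^{(i)})+\frac{\|y\|^2}{2\lambda}\le A\qquad\text{for all }x'\in\mathcal X.\tag{3}
$$

Put $\nu=\sigma\|y\|$. The arithmetic–geometric mean inequality gives $(\tau+1)\nu\le\|y\|^2/(2\lambda)+\tau_\sigma-\tau$. Together with $F\ge\tau_\sigma$, this yields

$$
A-\nu\ge\tau(1+\nu).\tag{4}
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal S$, and associate with this step the vectors $v=\Pi x$ and $\phi=\tau\Pi y/(A-\nu)$. For a point $x'$ within distance $\sigma$ of $\mathcal S$, the numbers $\langle y,\Pi x'\rangle$ and $\langle y,x'\rangle$ differ by at most $\nu$. In particular, $\langle\phi,v\rangle\ge\tau$.

If $x'$ was selected earlier, then (4) gives
$$|\langle\phi,\Pi x'\rangle|\le\frac{\tau(1+\nu)}{A-\nu}\le1.$$
For any data point $x'$ within distance $\sigma$ of $\mathcal S$, (3) and (4) give
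$$|\langle\phi,\Pi x'\rangle|\le\frac{\tau(A+\nu)}{A-\nu}\le\tau+2.$$
Lemma 3 now applies with $\Lambda=\tau+2$. ∎

The count in Theorem 1 does not depend on how many data points lie near $\mathcal S$, or on the rest of the data. A dominant class therefore cannot absorb the budget while another class remains poorly represented. Summing over the classes gives a bound on the cost.

**Theorem 2.** *Suppose that every data point is within distance $\sigma$ of one of the subspaces $\{\mathcal S_\ell\}$. Let their dimensions be at most $d$, where $d\ge2$, and let $s$ be the sum of their dimensions. Then $F_\lambda(\mathcal X_0^{(k)})<\tau_\sigma$ in each of the following cases:*

1. *$k>2s$ and $\tau=\sqrt{ed}\,(4ed)^{s/(2k-4s)}$;*
2. *$k\ge4\varepsilon^{-2}s\ln(16d)$ and $\tau=(1+\varepsilon)\sqrt d$, where $0<\varepsilon\le1$.*

*Proof.* Otherwise, steps $1,\dots,k$ all have cost at least $\tau_\sigma$. A step of infinite cost occurs only for $\lambda=\infty$ and enlarges the span of the exemplars, so there are at most $s$ such steps. Theorem 1 and the monotonicity of $\psi$ give

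$$
k-s\le\frac{2s\ln(\tau+2)}{\psi(\tau^2/d)}.\tag{5}
$$

In case 1 we have $\tau\ge2$, so $2\ln(\tau+2)\le\ln(4\tau^2)$. Moreover,
$$\psi(\tau^2/d)>\ln\frac{\tau^2}{ed}=\frac{s}{k-s}\ln(4\tau^2),$$
which contradicts (5).

In case 2 we have $2\ln(\tau+2)\le\ln(16d)$. The derivative of $\psi((1+\varepsilon)^2)$ is $2\varepsilon(2+\varepsilon)/(1+\varepsilon)^3\ge3\varepsilon/4$, so $\psi(\tau^2/d)\ge3\varepsilon^2/8$. Then (5) gives $k\le s+\frac83\varepsilon^{-2}s\ln(16d)$, which contradicts the assumption on $k$. ∎

Every dataset lies in the single subspace $\mathbb R^D$. Taking $s=d=D$ in case 1 and using $F_\lambda^*>1/2$, we obtain

$$
\frac{F_\lambda(\mathcal X_0^{(k)})}{F_\lambda^*(k)}\le 4e\,D^{\frac12+\frac{3D}{2k}}\qquad\text{for all }k\ge3D.\tag{6}
$$

### 3.3 Effect of the number of exemplars

We now show that the term $D/k$ in (6) reflects the true behavior of FFS. The example uses a sequence of increasingly sparse orthogonal bases, constructed in the Appendix.

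**Lemma 4.** *Let $n=2^m$, and let $h\ge2$ and $R\ge0$ be integers with $h(4R+1)\le m$. Put $\tau=\sqrt{2^hn}$ and $n_r=n/4^{hr}$. There are orthogonal bases $U_0,\dots,U_R\subseteq\{0,\pm1\}^n$ of $\mathbb R^n$ such that:*

1. *each vector of $U_r$ has $n_r\ge\tau$ nonzero entries;*
2. *$|\langle u,u'\rangle|\le n_{r'}/\tau$ for $u\in U_r$, $u'\in U_{r'}$ and $r'<r$;*
3. *the vectors of $U_0$ sum to $(n,0,\dots,0)$.*

**Theorem 3.** *For every integer $a\ge2$ there is $c>0$ with the following property. For all large $D$ and all $3D\le k\le D^a$, there are a dataset in $\mathbb R^D$ and a starting point such that, for all sufficiently large finite $\lambda$,*

$$
F_\lambda^*(k)\le3\qquad\text{and}\qquad F_\lambda(\mathcal X_0^{(k)})\ge c\,D^{\frac12+\frac{D}{56k}}.
$$

*Proof.* Let $n=2^m$ be the largest power of two with $3n+1\le D$, so that $n\ge D/7$. We choose $h$ and $R$ at the end.

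*The points.* Put $\tau_r=\tau-2r$, which is at least $\tau/2$. In $\mathbb R^{1+2n}$, with standard basis $e_0,\dots,e_{2n}$, define

$$
x_0=e_0,\qquad x_i=e_0+e_i\ \ (1\le i\le2n),\qquad
z_u=\Big(1,\ \frac{\tau_r}{2n_r}u,\ -\frac{\tau_r}{2n_r}u\Big)\ \ (u\in U_r).
$$

Call $\{z_u:u\in U_r\}$ *layer $r$*. Each $z_u$ has all entries after the first at most $1/2$ in absolute value.

Suppose that the exemplars consist of all the $x_i$, all layers before $r$, and part of layer $r$. If $z_u$ is in layer $r''$, its last $2n$ entries $c_i$ sum to zero and have $\ell_1$ norm $\tau_{r''}$. Hence $z_u=x_0+\sum_{i\ge1} c_ix_i$, and every point in a layer after $r$ has $f_\infty\le\tau_r-1$.

For an unselected $z_u$ in layer $r$, take $y=(0,u,-u)$. By Lemma 4, its inner product with every exemplar is at most 1 in absolute value, while $\langle y,z_u\rangle=\tau_r$. Hence this point has $f_\infty\ge\tau_r$. The most expensive points therefore lie in layer $r$ until that layer is exhausted.

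On the other hand, the average of layer 0 is $x_0+\frac{\tau}{2n}(x_1-x_{n+1})$. So $x_0$ has cost at most $1+\tau/n\le2$ with respect to the other points.

*Normalization and the initial steps.* Apply the map $\operatorname{diag}(1,\delta,\dots,\delta^{2n})$ and normalize the points. The linear map preserves $f_\infty$, and normalization changes it by a factor that tends to 1 as $\delta\to0$.

The distance of $x_i$ from the span of $x_0,\dots,x_{i-1}$ is now $(1+o(1))\delta^i$. The distance of every other point is at most $(\frac12+o(1))\delta^i$. Fix a sufficiently small $\delta$.

If $\Pi$ projects onto the span of $\mathcal X_0$, then
$$f_\lambda(x,\mathcal X_0)=\tfrac\lambda2\|x-\Pi x\|^2+f_\lambda(\Pi x,\mathcal X_0),$$
and the last term tends to the finite limit $f_\infty(\Pi x,\mathcal X_0)$ as $\lambda\to\infty$. All the comparisons above are strict. So for large $\lambda$, FFS started at $x_0$ selects $x_1,\dots,x_{2n}$ and then the layers in order. This remains true if the last layer is truncated.

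*The case $k\le mn/8$.* Take $R=\lceil k/n\rceil-3$ and $h=\lfloor mn/(4k)\rfloor\ge2$, so that $h(4R+1)\le m$. Truncate layer $R$ so that there are $k+1$ points in total. Omitting $x_0$ gives cost at most 3. FFS omits a point of layer $R$ and has cost at least $\tau/3$. The claim follows from $\tau\ge\sqrt{n/2}\;n^{n/(8k)}$ and $n\ge D/7$.

*The case $k>mn/8$.* Here $D^{D/k}$ is bounded. Take $h=2$ and $R=0$, and add $k-3n$ vectors from Lemma 2 in an orthogonal copy of $\mathbb R^n$. There are again $k+1$ points, and omitting $x_0$ gives cost at most 3. The two parts do not interact, so FFS omits either a point of layer 0 or an added vector. In both cases its cost is at least a positive constant, depending on $a$, times $\sqrt D$. ∎

The same run is valid for $\lambda=\infty$ when ties between infinite costs are broken by distance to the span. Repeating $x_0$ many times makes a random initialization select it with probability close to one.

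## 4 Hardness of Exemplar Selection

In this section we show that no efficient algorithm improves the order of the $\sqrt D$ guarantee. We use the following consequence of the inapproximability of Max-Cut [15]. There is a rational constant $\eta\in(0,1)$ such that, given a graph $G=(V,E)$ and an integer $\kappa\le|E|$, it is NP-hard to distinguish between

$$
\text{(yes)}\ \ \operatorname{maxcut}(G)\ge\kappa\qquad\text{and}\qquad\text{(no)}\ \ \operatorname{maxcut}(G)\le\kappa-\eta|E|.
$$

Put $\gamma=2/(\eta|E|)$ and $B=2+4/\eta$. Note that $B$ is an absolute constant.

### 4.1 The construction

Let $L\ge4$ be a perfect square and let $J=\lceil\log_2L\rceil+1$. Fix an orientation $uv$ of each edge. We introduce the *nodes*

$$
b_0,\qquad\text{and}\qquad p_{j,v}\ \ (v\in V),\quad q_{j,uv}\ \ (uv\in E),\quad b_j\qquad\text{for }j=1,\dots,J.
$$

Their number is $M=1+J(|V|+|E|+1)$.

Let $\{e_{\alpha,i}\}$ be the standard basis of $\mathbb R^{ML}$, indexed by a node $\alpha$ and $i\in\{1,\dots,L\}$. Identify each node $\alpha$ with the unit vector $L^{-1/2}\sum_ie_{\alpha,i}$, and put

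$$
g_{\alpha,i}=e_{\alpha,i}-\frac1L\sum_{i'}e_{\alpha,i'} .
$$

The nodes are orthonormal and are orthogonal to every $g_{\alpha,i}$. For each $\alpha$, the vectors $g_{\alpha,i}$ form a regular simplex with sum zero.

Each node has a vector $w_\alpha(t)$ that depends affinely on a parameter $t$:

$$
\begin{aligned}
w_{b_0}(t)&=b_0, &
w_{p_{j,v}}(t)&=p_{j,v}-t\,b_{j-1},\\
w_{q_{j,uv}}(t)&=q_{j,uv}-\tfrac t2(p_{j,u}-p_{j,v}),\qquad &
w_{b_j}(t)&=b_j-\gamma\kappa\,b_{j-1}+\gamma\sum_{uv\in E}q_{j,uv}.
\end{aligned}
$$

The dataset $\mathcal Y(G,\kappa,L)$ consists of the normalizations of the vectors

$$
g_{\alpha,i}+w_\alpha(t),\qquad t\in\{-1,0,1\}.\tag{7}
$$

The at most three points with the same $(\alpha,i)$ form a *group*, so there are $ML$ groups. Every vector in (7) has norm between 1 and $B$.

The simplices force a good solution of size $ML$ to take exactly one point from each group. Averaging the points chosen at a node $\alpha$ then produces $w_\alpha(t)$ for some $t\in[-1,1]$. Each of the $J$ stages tests these parameters as a fractional cut, and each failed test doubles the value of a dual certificate.

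### 4.2 Completeness and soundness

**Lemma 5.** *In the yes case, some $ML$ points of $\mathcal Y(G,\kappa,L)$ have $F_\infty\le B(1+2B)$.*

*Proof.* Choose signs $\xi_v\in\{\pm1\}$ that cut at least $\kappa$ edges. Put $t_{uv}=(\xi_u-\xi_v)/2$ on exactly $\kappa$ cut edges, and $t_{uv}=0$ on the other edges. Then $\sum_{uv}t_{uv}(\xi_u-\xi_v)/2=\kappa$.

Select the parameter $\xi_v$ in every group of $p_{j,v}$, the parameter $t_{uv}$ in every group of $q_{j,uv}$, and the only point in every group of $b_j$. Write $w^*_\alpha$ for the resulting vector at node $\alpha$. Let $\|\cdot\|_*$ denote the least $\ell_1$ norm of a representation by the selected vectors (7), before normalization.

Averaging over $i$ gives $\|w_\alpha^*\|_*\le1$. For $j\ge1$, direct substitution gives

$$
b_j=w^*_{b_j}-\gamma\sum_{uv}w^*_{q_{j,uv}}-\gamma\sum_{uv}\frac{t_{uv}}2\big(w^*_{p_{j,u}}-w^*_{p_{j,v}}\big),
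$$

since the coefficient of $b_{j-1}$ on the right is $-\gamma\kappa+\gamma\sum_{uv} t_{uv}(\xi_u-\xi_v)/2=0$. Hence $\|b_j\|_*\le1+2\gamma|E|=B-1$, a bound that also holds for $j=0$. It follows that $\|p_{j,v}\|_*\le B$.

Each vector in (7) differs from the selected vector of its group by a multiple of $b_{j-1}$ or of $(p_{j,u}-p_{j,v})/2$, with coefficient at most 2 in absolute value. Its cost is therefore at most $1+2B$. Normalization multiplies this bound by at most $B$. ∎

**Lemma 6.** *In the no case, every set $\mathcal X_0$ of at most $ML$ points of $\mathcal Y(G,\kappa,L)$ satisfies*

$$
F_\lambda(\mathcal X_0)\ge\frac1{4B^4}\min\Big\{L,\frac{\lambda}{ML}\Big\}.
$$

*Proof.* We construct certificates for the vectors (7). Normalization preserves their feasibility and reduces inner products by a factor of at most $B$.

Suppose first that a group $(\alpha,i)$ contains no exemplar. The vector $y=Lg_{\alpha,i}$ has inner product $L-1$ with the vectors of this group, and $0$ or $-1$ with all the others. Since $\|y\|^2=L(L-1)$, the claim follows from (2).

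Otherwise, each group contains exactly one exemplar. Let $t_{\alpha,i}$ be its parameter, and let $\bar t_\alpha\in[-1,1]$ be the average over $i$. Define $z$ in the span of the nodes, with coordinates $z(\alpha)=\langle z,\alpha\rangle$, by

$$
z(b_0)=1,\qquad\langle z,w_\alpha(\bar t_\alpha)\rangle=0\quad\text{for }\alpha\ne b_0 .
$$

This system is triangular. Writing $\xi_v$ and $t_{uv}$ for the averages at $p_{j,v}$ and $q_{j,uv}$, its solution at stage $j$ is

$$
\begin{aligned}
z(p_{j,v})&=\xi_v\,z(b_{j-1}),\qquad
z(q_{j,uv})=t_{uv}\frac{\xi_u-\xi_v}{2}\,z(b_{j-1}),\\
z(b_j)&=\gamma\Big(\kappa-\sum_{uv}t_{uv}\frac{\xi_u-\xi_v}2\Big)z(b_{j-1}).
\end{aligned}
$$

The convex function $\sum_{uv}|\xi_u-\xi_v|/2$ attains its maximum over $[-1,1]^V$ at a vertex, so it is at most $\operatorname{maxcut}(G)\le\kappa-\eta|E|$. Consequently

$$
2z(b_{j-1})\le z(b_j)\le Bz(b_{j-1}).
$$

Put $Z=z(b_{J-1})$. Then $Z\ge2^{J-1}\ge L$ and $\|z\|^2\le MB^2Z^2$.

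We now correct $z$ so that it vanishes on the individual exemplars. For $\alpha\ne b_0$, let

$$
\zeta_{\alpha,i}=\langle z,w_\alpha(t_{\alpha,i})\rangle=\langle z,w_\alpha(t_{\alpha,i})-w_\alpha(\bar t_\alpha)\rangle .
$$

These numbers satisfy $|\zeta_{\alpha,i}|\le2Z$ and $\sum_i\zeta_{\alpha,i}=0$. Define

$$
y=z-\sum_{\alpha\ne b_0}\sum_i\zeta_{\alpha,i}\,e_{\alpha,i}.
$$

Because the $\zeta_{\alpha,i}$ sum to zero at each node, $y$ agrees with $z$ on the nodes, and $\langle y,g_{\alpha,i}\rangle=-\zeta_{\alpha,i}$ for $\alpha\neq b_0$. Thus $y$ has inner product 1 with the exemplars at $b_0$ and inner product 0 with all other exemplars. Also,

$$
\|y\|^2\le MB^2Z^2+4MLZ^2\le2B^2MLZ^2 .
$$

In any group of a node $p_{J,v}$, the vectors with $t=1$ and $t=-1$ differ by $2b_{J-1}$. One of them therefore has inner product at least $Z$ with $y$ in absolute value. For the corresponding normalized point, (2) gives cost at least $\frac12\min\{Z/B,\ \lambda/(2B^4ML)\}$. ∎

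### 4.3 The approximation threshold

**Theorem 4.** *There is an absolute constant $C$ with the following property. Fix an integer $a\ge1$, a rational $\beta\in(0,\frac12]$, a number $\varepsilon>0$, and a polynomial-time computable budget $k=k(D)$ with $D\le k\le D^a$. For some $c=c(a)>0$, it is NP-hard to distinguish between datasets in $\mathbb R^D$ for which*

- *$F^*_\lambda(k)\le C$ for every $\lambda\in(1,\infty]$, and*
- *$F^*_\lambda(k)\ge cD^\beta$ for every $\lambda\in[D^{2\beta+\varepsilon},\infty]$.*

*If $k(D)=D$, the same holds for every rational $\beta\in(0,1)$.*

*Proof.* We may assume that $\varepsilon<1-\beta$. Given $(G,\kappa)$, choose a power of two $D$ and put $L=\lceil D^{\beta/2}\rceil^2$, so that $D^\beta\le L\le4D^\beta$. Some $D$ polynomial in the size of $G$ is large enough that $M\le D^\varepsilon$, $ML\le D/2$ and $(D/2)^{a+1}\ge D^a$.

The dataset consists of $\mathcal Y(G,\kappa,L)$ and $k-ML$ vectors from Lemma 2, placed in an orthogonal copy of $\mathbb R^{D/2}$. When $k=D$, we instead add an orthonormal basis of the orthogonal complement of $\mathbb R^{ML}$.

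In the yes case, select all the added vectors and the points from Lemma 5. The cost is at most $C=B(1+2B)$.

In the no case, consider any set of at most $k$ exemplars. If it omits an added vector, its cost is at least $cD^\beta$ by Lemma 2, or at least $\lambda/2$ in the orthonormal case. Otherwise it contains at most $ML$ points of $\mathcal Y(G,\kappa,L)$. Since $L\ge D^\beta$ and $\lambda/(ML)\ge D^\beta/4$, Lemma 6 completes the proof. ∎

Take $\beta=1/2$, and measure algorithms by their worst ratio over datasets and values of $\lambda$. Unless P = NP, the best polynomial-time ratio for $3D\le k\le D^a$ is then $\Theta(\sqrt D)$, the upper bound being that of [4]. By (6) and Theorem 3, *FFS attains this order if and only if $k=\Omega(D\log D)$.*

For $k=D$, the quantity $F_\infty(\mathcal X_0)$ is the Lebesgue constant for interpolating linear functions on $\mathcal X$ at the nodes $\mathcal X_0$. Theorem 4 shows that the $O(D)$ ratio of barycentric spanners [6] for this problem has the best possible exponent.

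The dependence on the subspace dimension in Theorem 2 is also optimal.

**Corollary 1.** *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $d$, it is NP-hard to distinguish $F^*_\infty(k)\le C$ from $F^*_\infty(k)\ge c\sqrt d$. This holds for data in a union of subspaces of dimension at most $d$ whose dimensions sum to $s\le4k/d$.*

*Proof.* Take $L=\lceil d^{1/4}\rceil^2$ and a power of two $n\in(d/2,d]$. To $\mathcal Y(G,\kappa,L)$ add $ML$ copies of the set from Lemma 2 with $a=1$, orthogonal to it and to each other. Put $k=ML(n^2+1)$. The gap follows as in Theorem 4. Each point of $\mathcal Y(G,\kappa,L)$ lies on a line, so $s\le ML(n+3)\le4k/d$. ∎

On these instances, case 2 of Theorem 2 gives FFS cost $(1+o(1))\sqrt d$ as $d\to\infty$.

## 5 Conclusion

We determined the approximation ratio of FFS and the approximability of the model it addresses. With $\Omega(D\log D)$ exemplars, FFS is optimal among efficient algorithms up to a constant factor. With $O(D)$ exemplars, it can be polynomially worse than local search.

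The upper bounds hold for every $\lambda$, but the matching lower bounds need large $\lambda$. For $\lambda=D^\alpha$ with $0<\alpha\le1$, we prove hardness only within $\sqrt\lambda\,D^{-\varepsilon}$, while the best upper bound here is $O(\min\{\lambda,\sqrt D\})$. We leave this range open. Our hardness results also concern algorithms that respect the budget exactly.

## Appendix: Proof of Lemma 4

We adapt the construction of mutually unbiased bases from quadratic forms [16] to vectors supported on cosets. Index the coordinates by $\mathbb F_2^m$, with the origin first. The inequality $n_r\ge\tau$ follows from $h(4R+1)\le m$.

Let $m'=\lfloor m/2\rfloor$, so that $2hR\le m'$. The lines through the origin of $\mathbb F_{2^{m'}}^2$ give more than $R$ binary subspaces of dimension $m'$ that pairwise meet only in zero. Inside distinct ones, choose subspaces of dimension $2hr$, for $r=0,\dots,R$. Their annihilators $V_r\subseteq\mathbb F_2^m$ satisfy

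$$
|V_r|=n_r,\qquad|V_r\cap V_{r'}|=n\,4^{-h(r+r')}\quad(r\ne r').
$$

Let $Q_0=0$, and let $Q_1,\dots,Q_R$ be quadratic forms to be chosen. For each coset of $V_r$ and each linear functional on $V_r$, fix an extension $\ell$ of the functional to $\mathbb F_2^m$. Take the vector equal to $(-1)^{Q_r(z)+\ell(z)}$ on the coset and zero elsewhere. These $n$ vectors form an orthogonal basis $U_r$, and properties 1 and 3 hold.

For $r'<r$, put $H=V_r\cap V_{r'}$. Let $\omega$ be the alternating bilinear form associated with $Q_r+Q_{r'}$, and let

$$
N=\{v\in H:\ \omega(v,z)=0\text{ for all }z\in H\}.
$$

An inner product $\langle u,u'\rangle$ is either zero or the sum of $(-1)^{Q(z)}$ over a coset of $H$, where $Q$ is $Q_r+Q_{r'}$ plus a linear function. Squaring, and summing $(-1)^{Q(z)+Q(z+v)}$ first over $z$, gives

$$
\langle u,u'\rangle^2\le|H|\,|N| .
$$

Suppose that $Q_0,\dots,Q_{r-1}$ are fixed, and choose $Q_r$ uniformly at random. Then $\omega$ is a uniformly random alternating form. Each nonzero $v\in H$ lies in $N$ with probability $2/|H|$, so $\mathbb E(|N|-1)<2$. Since $|N|$ is a power of two and $h\ge2$, Markov's inequality gives

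$$
\Pr\big[|N|>2^{h(r-r')}\big]\le\frac2{2\cdot4^{r-r'}-1}.
$$

These probabilities sum to less than 1 over $r'<r$. Some choice of $Q_r$ therefore satisfies, for all $r'<r$,

$$
\langle u,u'\rangle^2\le n\,2^{-hr-3hr'}\le n\,2^{-h-4hr'}=n_{r'}^2/\tau^2 .
$$

This is property 2. ∎
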